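# Shape of the contact boundary and uniqueness in the semicoercive problem with given friction

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the static problem of linear elasticity with given friction and given normal stress, strict compatibility of the load yields a solution, and any two solutions differ by a rigid displacement. We ask for which contact boundaries the solution is unique under every such load. For piecewise $C^{1,1}$ plane boundaries the complete list is as follows: three straight segments, a strictly convex arc with optional straight ends, and a closed convex curve with at most one straight piece.

For a Lipschitz material, square integrable forces and a continuous positive pressure, the answer changes. A closed $C^{1,1}$ curve made of finitely many strictly convex or concave arcs then gives uniqueness exactly when it is star-shaped. In three dimensions uniqueness holds on connected locally strictly convex $C^{1,1}$ surfaces and on generic smooth closed connected surfaces, and it fails on a torus of revolution.

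*Keywords:* semicoercive variational inequalities, given friction, uniqueness, rigid displacements, best $L_1$-approximation

*MSC 2020:* 74M10, 74G30, 49J40, 41A52

## 1. Introduction

The equilibrium of an elastic body held in place only by friction, with the normal stress prescribed, was studied by Duvaut/Lions in [3, Chapt. 3]. A solution exists if the work of the load on each non-zero rigid displacement is smaller than the frictional resistance. We call such a load *safe*. Stresses and strains are unique, but convexity alone does not determine the rigid part of the displacement.

Kaplan/Tichatschke remark in [9, Sect. 4.3] that uniqueness appears to be unknown. They treat the problem as ill-posed and solve it by iterative prox-regularization. Regularization has also been applied to a related model problem by Kushniruk/Namm/Tkachenko [11].

The closest earlier work known to us is that of Namm [12] on the uniqueness of smooth solutions. Its text was not available to us, and we claim no novelty for statements that presuppose smoothness of the solution. Hlaváček [8] analyses a unilateral problem with given friction and one rigid degree of freedom. Bucur/Buttazzo/Nitsch [2] prove uniqueness for a related scalar functional. The non-uniqueness found by Hild [7] concerns Coulomb's law with an unknown pressure and has a different origin.

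The question considered here is geometric:

*For which contact boundaries $\Gamma_c$ does every safe load determine the displacement?*

We show that the answer depends neither on the material nor on the friction bound, provided the latter is positive almost everywhere. No regularity of the solution beyond finite energy is assumed.

Section 3 gives the complete answer for piecewise $C^{1,1}$ plane boundaries (Theorem 3.3). With friction on the whole boundary, uniqueness holds for every ellipse and every triangle. It fails for a stadium, for every other polygon and for every smooth non-convex domain. For Lipschitz materials the counterexamples have square integrable forces and a continuous pressure with at most four zeros on the smooth part of the contact boundary.

These zeros matter. In Section 4 we exclude them and consider curves made of finitely many strictly convex or concave arcs. For a closed curve, convexity is then replaced by star-shapedness (Theorem 4.3).

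Section 5 concerns three dimensions. A closed $C^2$ surface gives uniqueness if and only if no non-zero rigid displacement is normal to it along a separating set (Theorem 5.2). This holds for generic smooth closed connected surfaces (Theorem 5.3), so convexity is far from necessary in space.

The guiding idea comes from approximation theory. Finding the rigid part of the solution resembles finding a best weighted $L_1$-approximation from a finite dimensional space. For continuous functions, uniqueness for all weights is characterized by the so-called Property A, through the work of Strauss, Kroó, Pinkus and others (cf. [10], [13], [14]). Lemmas 2.2 and 2.3 adapt that idea to elasticity. The role of continuity is played by the fact that $H^{1/2}$ functions cannot jump (Bourgain/Brezis/Mironescu [1]).

## 2. A criterion for uniqueness

### 2.1. Formulation of the problem

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded connected Lipschitz domain with outward unit normal $\nu$. On $V=[H^1(\Omega)]^d$ we consider

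$$\min\Big\{J(u)=\tfrac12a(u,u)-\ell(u)+j(u):\ u\in V\Big\},\tag{2.1}$$

where $\ell\in V'$ and

$$a(u,v)=\int_\Omega\sigma(u):\varepsilon(v)\,dx,\qquad j(u)=\int_{\Gamma_c}g|u_t|\,d\Gamma .$$

Here $\varepsilon(u)$ is the symmetric gradient, $\sigma(u)=\mathbb A\varepsilon(u)$ and $u_t=u-(u\cdot\nu)\nu$. We denote the space of infinitesimal rigid displacements by $\mathcal K$. Every $z\in\mathcal K$ satisfies

$$(z(x)-z(x'))\cdot(x-x')=0.\tag{2.2}$$

If $z\neq0$, its zero set is empty, a point ($d=2$) or a line ($d=3$).

The following assumption is in force throughout.

**Assumption 2.1.**

(i) $\Gamma_c$ is relatively open in $\partial\Omega$, and $\partial\Omega$ is of class $C^{1,1}$ near each point of $\Gamma_c$;

(ii) $\mathbb A$ is bounded, measurable, symmetric and uniformly positive definite on symmetric matrices;

(iii) $g\in L_\infty(\Gamma_c)$ and $g>0$ a.e.;

(iv) $y_t\not\equiv0$ on $\Gamma_c$ for every $y\in\mathcal K\setminus\{0\}$.

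Corners are thus not counted as points of $\Gamma_c$. The load $\ell$ is *safe* if

$$|\ell(y)|<j(y)\quad\text{for all }y\in\mathcal K\setminus\{0\}.$$

Condition (iv) says only that safe loads exist. For a safe load Problem (2.1) is solvable (see [3] and Section 6). We study the property

**(U)** *Problem (2.1) has exactly one solution for every safe $\ell\in V'$.*

We also use a narrower class of data. Let $\mathbb A$ be Lipschitz on $\overline\Omega$, and let the friction coefficient $\mu$ be positive and Lipschitz on $\Gamma_c$. We speak of *regular data* if

$$g=\mu p,\qquad \ell(w)=\int_\Omega F\cdot w\,dx+\int_{\partial\Omega\setminus\Gamma_c}P\cdot w\,d\Gamma-\int_{\Gamma_c}p\,w\cdot\nu\,d\Gamma,\tag{2.3}$$

where $F$ and $P$ are square integrable and the pressure $p$ is bounded, continuous and a.e. positive on $\Gamma_c$. In the notation of [9], $p=-S_\nu$. In statements about regular data, $\mathbb A$ and $\mu$ are fixed but arbitrary.

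### 2.2. Critical fields

We call $v\in V$ *critical* if it has the following two properties, where $\alpha$ and $\rho$ denote scalar functions.

(C1) For some $z\in\mathcal K\setminus\{0\}$ we have $z_t=\alpha v_t$ with $|\alpha|\le1$ a.e. on $\Gamma_c$.

(C2) No $y\in\mathcal K\setminus\{0\}$ satisfies $y_t=\rho v_t$ with $\rho\ge0$ a.e. on $\Gamma_c$.

The slip direction of $v$ is $\lambda_v=v_t/|v_t|$, with $\lambda_v=0$ where $v_t=0$.

**Lemma 2.2.** (i) *If $\ell$ is safe, the midpoint of two distinct solutions is a critical solution.*

(ii) *If $v$ is critical, then the load*

$$\ell(w)=a(v,w)+\int_{\Gamma_c}g\,\lambda_v\cdot w\,d\Gamma\tag{2.4}$$

*is safe, and both $v$ and $v+z$ are solutions, with $z$ from* (C1).

*Hence* (U) *holds if and only if there is no critical field. In particular,* (U) *does not depend on $\mathbb A$ or $g$.*

P r o o f. (i) Let $u\pm z$ be solutions, $z\ne0$. By convexity $u$ is a solution, and

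$$0=J(u+z)+J(u-z)-2J(u)=a(z,z)+\int_{\Gamma_c}g\big(|u_t+z_t|+|u_t-z_t|-2|u_t|\big)\,d\Gamma .$$

Both terms are non-negative. Thus $z\in\mathcal K$, and equality in the triangle inequality gives (C1).

Suppose that $y\in\mathcal K$ and $y_t=\rho u_t$ with $\rho\ge0$. By dominated convergence, $s\mapsto J(u+sy)$ is differentiable at $0$ with derivative $j(y)-\ell(y)$. This derivative vanishes. Since $\ell$ is safe, $y=0$.

(ii) For $y\in\mathcal K$ we have $\ell(y)\le j(y)$, with equality only if $y_t$ is a.e. a non-negative multiple of $v_t$. Applying (C2) to $\pm y$ shows that $\ell$ is safe. Moreover,

$$J(w)-J(v)=\tfrac12a(w-v,w-v)+\int_{\Gamma_c}g\big(|w_t|-\lambda_v\cdot w_t\big)\,d\Gamma\ge0,\tag{2.5}$$

with equality for $w=v+z$. □

For $z\in\mathcal K$ put $G(z)=\{x\in\Gamma_c:\ z_t(x)\ne0\}$.

**Lemma 2.3.** *Let $v$ and $z$ satisfy* (C1). *On each component of $G(z)$, the function $v\cdot z_t$ is either a.e. positive or a.e. negative. If $v$ is critical, then $G(z)$ is disconnected.*

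P r o o f. Since $z_t$ is locally Lipschitz, $v\cdot z_t\in H^{1/2}_{\rm loc}(\Gamma_c)$. By (C1), $|v\cdot z_t|\ge|z_t|^2$. Locally in $G(z)$, the sign of $v\cdot z_t$ is therefore a Lipschitz function of $v\cdot z_t$, and so it belongs to $H^{1/2}_{\rm loc}(G(z))$. An integer-valued $H^{1/2}$ function on a ball is a.e. constant [1, Appendix B]. This proves the first statement.

If $G(z)$ is connected, then $y=z$ or $y=-z$ violates (C2). □

The next lemma produces counterexamples with regular data.

**Lemma 2.4.** *Let $v\in[C^\infty(\mathbb R^d)]^d$ be critical, with $\nabla v=0$ near $\overline{\Gamma_c}\setminus\Gamma_c$ and $v_t\ne0$ a.e. Then there are regular data with a safe load and more than one solution, such that $p$ vanishes on $\Gamma_c$ exactly where $v_t$ does.*

P r o o f. If $w\in[H^2(\Omega)]^d$ has zero trace, then $\sigma(w)\nu=B\,\partial_\nu w$ on $\Gamma_c$, with a locally Lipschitz positive definite matrix $B$. On a $C^{1,1}$ boundary, every $H^{1/2}$ function is the normal derivative of an $H^2$ function with zero trace [6, Theorem 1.5.1.2]. By localization, for each Lipschitz field $\psi$ with compact support in $\Gamma_c$ there is $R\psi\in[H^2(\Omega)]^d$ with zero trace and $\sigma(R\psi)\nu=\psi$ on $\Gamma_c$.

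Let $O=\{x\in\Gamma_c: v_t\neq0\}$. Choose Lipschitz functions $\chi_k\ge0$ with compact supports in $O$ whose positivity sets cover $O$. Put

$$p=\sum_kc_k\chi_k,\qquad u=v-R(\sigma(v)\nu)-\sum_kc_kR\big(\chi_k(\nu+\mu\lambda_v)\big),$$

with $c_k>0$ so small that the series converge uniformly and in $H^2$, respectively. The field $u$ has the same trace as $v$, so it is critical. On $\Gamma_c$ it satisfies $\sigma(u)\nu=-p\nu-\mu p\lambda_u$.

Take $F=-\operatorname{div}\sigma(u)$ and $P=\sigma(u)\nu$. By Green's formula, the load (2.3) equals (2.4) with $u$ in place of $v$. Lemma 2.2(ii) applies. □

We call $\Sigma\subset\Gamma_c$ *strictly convex* if $(x-x')\cdot\nu(x)$ is non-zero and has the same sign for all distinct $x,x'\in\Sigma$. Either sign is allowed, so the body may lie on either side.

**Lemma 2.5.** *If $\Sigma$ is strictly convex and $z\in\mathcal K\setminus\{0\}$, then $z_t$ has at most two zeros in $\Sigma$.*

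P r o o f. Let $z(x)=\alpha\nu(x)$ and $z(x')=\alpha'\nu(x')$ with $x\ne x'$. By (2.2),

$$\alpha\,(x-x')\cdot\nu(x)+\alpha'\,(x'-x)\cdot\nu(x')=0.$$

Thus $\alpha$ and $\alpha'$ have opposite signs or both vanish. If $z_t$ had three zeros, $z$ would vanish at all of them, and they would be collinear. Strict convexity then fails at the middle one. □

## 3. Classification of plane contact boundaries

### 3.1. Sign patterns

**Assumption 3.1.** We have $d=2$, and $\Gamma_c$ has finitely many components. Each is a closed curve or an arc which is $C^{1,1}$ up to its ends. Where two ends meet, their tangents are linearly independent.

Parametrize each component by arc length, $x=\gamma(s)$. Let $\tau=\gamma'$, and let $n$ be $\tau$ turned clockwise through a right angle. Then $n'=\kappa\tau$ a.e., where $\kappa$ is the curvature. Write $v_\tau=v\cdot\tau$. The tangential traces of rigid displacements are the functions

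$$y_\tau=(bx-c)\cdot n,\qquad (b,c)\in\mathbb R\times\mathbb R^2.\tag{3.1}$$

The unit rotation about a point $q$ has the trace $\phi_q=(\gamma-q)\cdot n$. Two facts follow from (3.1).

(R1) Vanishing of $y_\tau$ at two points with different tangent lines determines $y\in\mathcal K$ up to a factor.

(R2) If $y\ne0$ and $y_\tau\equiv0$ on a subarc, then the subarc is straight, since its tangents are all parallel or all pass through one point.

A *pattern* consists of a set $E\subset\Gamma_c$ of at most four points and a locally constant function $\omega:\Gamma_c\setminus E\to\{-1,1\}$ which changes sign at each point of $E$. We require that $z_\tau=0$ on $E$ for some $z\in\mathcal K\setminus\{0\}$. This is automatic if $E$ has at most two points.

The pattern is *realized* by $y\in\mathcal K\setminus\{0\}$ if $\omega y_\tau\ge0$. In that case $y_\tau=0$ on $E$.

**Lemma 3.2.** *Under Assumption* 3.1, *suppose that a pattern $(E,\omega)$ is not realized. Then there is a critical field as in Lemma* 2.4 *whose tangential part vanishes exactly on $E$.*

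P r o o f. Near each $x_0\in\overline{\Gamma_c}$ there is a smooth field $v$ such that $\omega v_\tau>0$ and $\omega v_\tau\ge|z_\tau|$ on $\Gamma_c\setminus E$. For $x_0\notin E$ take a suitable constant vector. At a corner this is possible because the two tangents are independent. For $x_0\in E$ take a large multiple of $\pm(x-x_0)$, using that $z_\tau$ is Lipschitz and vanishes at $x_0$.

Glue finitely many such fields with a smooth partition of unity whose members are constant near the ends of the arcs. Both inequalities are preserved, so (C1) holds. Any $y$ violating (C2) would realize the pattern. □

### 3.2. Curves with a convex core

A *flat* is a maximal straight subarc of positive length. The *core* of a non-straight arc is the open subarc left after deleting any flats that reach its ends. A closed curve is its own core. We call the core *convex* if it lies on the boundary of its closed convex hull $C$.

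Suppose that $\Gamma_c$ is connected and non-straight, with a convex core. Place the origin in the interior of $C$, and orient the curve so that $n=(\cos\theta,\sin\theta)$ points out of $C$. The angle $\theta$ is a continuous non-decreasing function of $s$, and its level sets are points or flats. Its range $I$ is the whole circle for a closed curve, and an interval of length at most $2\pi$ for an arc.

Every tangent line supports $C$. If $h>0$ is the support function of $C$, then (3.1) becomes

$$y_\tau=Y(\theta):=h(\theta)\big(b-c\cdot n/h(\theta)\big).$$

As $\theta$ runs round the circle, $n/h(\theta)$ runs once round the boundary of the polar body $C^\circ$. Thus $Y/h$ is an arbitrary affine function on a closed convex curve. This gives the following facts, with angles taken modulo $2\pi$.

(P1) For each $\theta_1$ there is $y\ne0$ with $Y\ge0$ and $Y(\theta_1)=0$.

(P2) For $\theta_1\ne\theta_2$ there is $y\neq0$ with $Y\ge0$ on one of the closed arcs between them and $Y\le0$ on the other.

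(P3) If $y\ne0$ and $Y$ vanishes somewhere in the interior of $I$, then $Y$ has at most two zeros on the circle.

For (P1) use a supporting line of $C^\circ$, and for (P2) a chord. For (P3), note that a line meets $\partial C^\circ$ in at most two points or in a segment. In the latter case $Y$ would vanish on a subinterval of $I$, contrary to (R2).

### 3.3. The classification

**Theorem 3.3.** *Under Assumptions* 2.1 *and* 3.1, *property* (U) *holds if and only if $\Gamma_c$ is one of the following:*

(a) *a union of exactly three straight components;*

(b) *a single non-straight arc whose core is convex and contains no flat;*

(c) *a single closed convex curve with at most one flat.*

*In every other case, for any Lipschitz $\mathbb A$ and $\mu$, there are regular data with a safe load and more than one solution, such that $p$ has at most four zeros on $\Gamma_c$.*

P r o o f. *Sufficiency.* Suppose that $v$ is critical, with $z$ as in (C1). By Lemma 2.3, $\omega=\operatorname{sign}v_\tau$ agrees a.e. with a locally constant function on $G(z)$. To contradict (C2), it suffices to find $y\in\mathcal K\setminus\{0\}$ with

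$$\omega y_\tau\ge0\ \text{ on }G(z),\qquad y_\tau=0\ \text{ a.e. on }\Gamma_c\setminus G(z).\tag{3.2}$$

In case (a), $y_\tau$ is constant on each segment. By Assumption 2.1(iv) the three constants can be prescribed arbitrarily, so (3.2) can be satisfied.

In cases (b) and (c) write $z_\tau=Z(\theta)$. Since $G(z)$ is disconnected, $Z$ has a zero in the interior of $I$. By (P3) it has at most two zeros. Hence $\Gamma_c\setminus G(z)$ consists of finitely many points and flats, and $\omega$ is a function of $\theta$ with at most two sign changes.

Let $\Theta$ be the set of angles of the flats on which $z_\tau=0$. It has at most one element. This is clear in case (c). In case (b) its elements are end points of $I$, while one of the zeros of $Z$ is interior. Up to sign, we obtain $y$ satisfying (3.2) as follows.

- If $\omega$ has no sign change, use (P1), with $\theta_1\in\Theta$ if $\Theta\ne\emptyset$.
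- If $\omega$ has one sign change, at $\theta_1$, then $\Gamma_c$ is an arc. Use (P2) with $\theta_2$ an end point of $I$, chosen in $\Theta$ if $\Theta\neq\emptyset$.
- If $\omega$ has two sign changes, use (P2) with the two zeros of $Z$.

*Necessity.* By Lemmas 2.2, 2.4 and 3.2, it remains to show that (a), (b) or (c) holds if every pattern is realized.

*Step 1: all components are straight.* Let them be $\Gamma_1,\dots,\Gamma_m$. The linear forms $w_k(y)=y_\tau|_{\Gamma_k}$ are non-zero and span the dual of $\mathcal K$, so $m\ge3$.

Suppose that $m\ge4$. Choose a non-trivial relation $\sum c_kw_k=0$ with maximal support, and put $N=\{k:c_k=0\}$. No relation involves an index from $N$. The forms $w_k$, $k\in N$, are therefore independent modulo the span of the others. This span is non-zero, so $N$ has at most two elements.

Take $\omega=\operatorname{sign}c_k$ on $\Gamma_k$ for $k\notin N$, and give $\omega$ one sign change on each remaining segment. If $y$ realizes this pattern, then $w_k(y)=0$ for $k\in N$. For $k\notin N$, the numbers $c_kw_k(y)$ are non-negative and have sum zero. Thus $y=0$, a contradiction, and (a) holds.

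*Step 2: some component $\Gamma_1$ is not straight.* Let $D_\pm$ be the set of its parameters at which $n$ is differentiable and $\pm\kappa>0$. The set $D=D_+\cup D_-$ is not empty. For $s_0\in D$,

$$\phi_{\gamma(s_0)}(s_0+\delta)=\tfrac12\kappa(s_0)\delta^2+o(\delta^2),\qquad \tau(s_0)\cdot n(s_0+\delta)=\kappa(s_0)\delta+o(\delta).\tag{3.3}$$

For small $\delta>0$, the tangents at $s_0$ and $s_0+\delta$ therefore meet in the single point

$$q_\delta=\gamma(s_0)+\big(\tfrac12\delta+o(\delta)\big)\tau(s_0).$$

Take $\omega=-1$ on $(s_0,s_0+\delta)$ and $\omega=1$ on the rest of $\Gamma_1$. On all other components take $\omega=\eta$, where $\eta=\pm1$. By (R1), a realizing $y$ is a non-zero multiple of the rotation about $q_\delta$. By (R2), the sign of the multiple is fixed by the pattern on $\Gamma_1$, so it does not depend on $\eta$. Consequently $\phi_{q_\delta}$ vanishes on $\Gamma_c\setminus\Gamma_1$, and it does not take both signs on $\Gamma_1$ outside $(s_0,s_0+\delta)$.

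Suppose that $T$ is a tangent line of another component. It contains $q_\delta$ for all small $\delta$, so it is the tangent at $s_0$. This holds for every $s_0\in D$. But $D$ meets each interval $(s_0,s_0+\delta)$, since $n$ is Lipschitz and non-constant there. For small $\delta$, (3.3) shows that the tangents on this interval differ from the tangent at $s_0$. This contradiction gives $\Gamma_c=\Gamma_1$.

Now introduce the closed convex sets

$$C_\pm=\{q\in\mathbb R^2:\ \pm\phi_q\ge0\text{ on }\Gamma_c\}.$$

They are disjoint by (R2). Letting $\delta\to0$, and reading off the sign from (3.3), we obtain

$$\gamma(\overline{D_\pm})\subset C_\pm,\tag{3.4}$$

with closures taken in the parameter domain.

*Step 3: the core is convex.* By (3.4), $\overline{D_+}$ and $\overline{D_-}$ are disjoint. Suppose that both are non-empty. Then there are $s_1<s_2$ and a sign $\eta$ such that $s_1\in\overline{D_\eta}$, $s_2\in\overline{D_{-\eta}}$ and $D\cap(s_1,s_2)=\emptyset$. The curve is straight on $[s_1,s_2]$. Thus $\phi=\phi_{\gamma(s_2)}$ satisfies

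$$\phi(s_1)=0,\qquad \phi'=\kappa\,(\gamma-\gamma(s_2))\cdot\tau .$$

Near $s_1$ we have $(\gamma-\gamma(s_2))\cdot\tau<0$ and $\eta\kappa\ge0$ a.e. Moreover, $\kappa$ is not a.e. zero on any interval $(s,s_1)$, because $s_1\in\overline{D_\eta}$. Hence $\eta\phi>0$ just to the left of $s_1$. This contradicts $\gamma(s_2)\in C_{-\eta}$.

After reversing the orientation if necessary, $D_-=\emptyset$. Each point of the core lies in $\gamma(\overline{D_+})$ or on a segment joining two points of that set. So the core is contained in $C_+$. It therefore lies on one side of each of its tangents, and it is convex.

*Step 4: flats.* Suppose that neither (b) nor (c) holds. Then there is a flat $\Lambda$ whose angle $\theta_1$ is interior to $I$. Choose another interior angle $\theta_2$. For a closed curve, let it be the angle of a second flat. Let $z$ be the rigid displacement given by (P2).

Let $E$ consist of two interior points of $\Lambda$, together with one point of angle $\theta_2$ for an arc, or two such points for a closed curve. Since $z_\tau=0$ on $E$, this defines a pattern. By (R1), a realizing $y$ is a non-zero multiple of $z$.

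Now $\omega$ has the same value just before and just after $\Lambda$, whereas $z_\tau$ is non-negative on one side and non-positive on the other. So $z_\tau$ vanishes identically on one side, near $\Lambda$. By (R2) this contradicts the maximality of $\Lambda$. □

**Example 3.4.** Non-uniqueness can occur with polynomial data and a self-equilibrated load. Let $\Omega=(-1,1)^2$, with friction on all four sides, and take

$$\sigma(u)=\varepsilon(u),\qquad p=\tfrac12,\qquad \mu=9|x|^2-8,\qquad F=9(x_2,x_1).$$

Then $\ell=0$ on $\mathcal K$. The field

$$u=\big(4x_2-3x_2^3-\tfrac12x_1,\ \ 4x_1-3x_1^3-\tfrac12x_2\big)$$

satisfies $-\operatorname{div}\sigma(u)=F$. On $\Gamma_c$ we have $|u_t|\ge\frac12$ and $\sigma(u)\nu=-p\nu-\mu p\lambda_u$. By (2.5), $u+z$ is a solution for every $z\in\mathcal K$ with $|z_t|\le\frac12$. The solution set is three-dimensional.

## 4. Plane problems with positive pressure

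In Lemma 3.2 the slip reverses at the points of $E$, and the pressure from Lemma 2.4 vanishes there. We now show that, for regular data, the pressure must vanish at such a reversal. Sign restrictions at transition points are familiar from the asymptotic analysis of Dundurs/Comninou [4]. Our proof uses a singular test function and needs no expansion of the solution.

### 4.1. A test function in the half-plane

Let $a^0$ be the elastic form on $\{x_2>0\}$ for a constant tensor satisfying Assumption 2.1(ii).

**Lemma 4.1.** *There is a smooth field $W$ on $\{x_2\ge0\}$ with*

$$|W|\le \frac{C}{1+|x|},\qquad|\nabla W|\le \frac{C}{(1+|x|)^2},\qquad W(t,0)=\frac{(m_1t,\ m_2t+m_3)}{1+t^2},\quad m_1>0,$$

*such that every $H^1$ field $w$ with bounded support satisfies*

$$a^0(w,W)=\int_{\mathbb R}\frac{2t}{(1+t^2)^2}\,w_1(t,0)\,dt .$$

P r o o f. For $\Phi\in H^1(0,\infty;\mathbb C^2)$ let

$$Q(\Phi,\Phi)=\int_0^\infty\sigma(\Phi(x_2)e^{ix_1}):\overline{\varepsilon(\Phi(x_2)e^{ix_1})}\,dx_2 .$$

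This Hermitian form controls $\|\Phi_1\|^2+\|\Phi_2'\|^2+\|\Phi_1'+i\Phi_2\|^2$, with $L_2$ norms. Integration by parts and $|\Phi_k(0)|^2\le2\|\Phi_k\|\|\Phi_k'\|$ give

$$2\Big|\int_0^\infty\Phi_1'\overline{\Phi_2}\Big|\le\tfrac12\big(\|\Phi_1'\|^2+\|\Phi_2\|^2\big)+3\big(\|\Phi_1\|^2+\|\Phi_2'\|^2\big).$$

Hence $Q$ is coercive on $H^1$. Let $\Phi$ solve $Q(\Phi,\Psi)=\overline{\Psi_1(0)}$ for all $\Psi$. Then $m_1:=\Phi_1(0)=Q(\Phi,\Phi)>0$. Write $\Phi_2(0)=m_2+im_3$.

For $r>0$, the field $\Phi(rx_2)e^{irx_1}$ solves the homogeneous equations of elasticity and has the boundary traction $re^{irx_1}e_1$. Put

$$W(x)=\operatorname{Im}\int_0^\infty e^{-r(1-ix_1)}\Phi(rx_2)\,dr .$$

Its trace is $\operatorname{Im}\big(\Phi(0)/(1-it)\big)$ and its traction is $\operatorname{Im}(1-it)^{-2}e_1$. These are the required expressions.

Finally, $\Phi$ is a square integrable solution of an ordinary differential system with constant coefficients and invertible leading matrix. It is therefore a finite linear combination of terms $x_2^ke^{-\beta x_2}$ with $\operatorname{Re}\beta>0$. Such a term contributes $k!\,x_2^k(1-ix_1+\beta x_2)^{-k-1}$ to the integral. Since $|1-ix_1+\beta x_2|\ge c(1+|x|)$, the bounds follow. □

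### 4.2. Absence of slip reversal and the uniqueness result

**Lemma 4.2.** *Let $d=2$, let the data be regular, and let $x_0\in\Gamma_c$ with $p(x_0)>0$. Then no solution $u$ has $u_\tau>0$ a.e. on one side of $x_0$ and $u_\tau<0$ a.e. on the other, in a neighbourhood of $x_0$.*

P r o o f. Suppose that such a solution exists. Choose coordinates in which $x_0=0$ and $\Omega$ is locally $\{x_2>\varphi(x_1)\}$, with $\varphi\in C^{1,1}$ and $\varphi(0)=\varphi'(0)=0$. Orient $\tau$ so that $\tau(0)=e_1$. We may assume that $u_\tau$ has the sign of $x_1$. Otherwise we replace $(u,\ell)$ by $(-u,-\ell)$ and keep $g$. This is harmless, because we use only that $p$ is continuous and that $g\ge g_0>0$ near $0$.

Since $u_\tau\ne0$ a.e. near $0$, every $w\in V$ supported there satisfies

$$a(u,w)=\int_\Omega F\cdot w\,dx-\int_{\Gamma_c}p\,w\cdot\nu\,d\Gamma-\int_{\Gamma_c}g\operatorname{sign}(x_1)\,w_\tau\,d\Gamma .\tag{4.1}$$

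Use the variables $\xi=(x_1,x_2-\varphi(x_1))$, keeping the Cartesian components of all fields. Take $W$ from Lemma 4.1 for the tensor $\mathbb A(0)$. Put $W_\delta(\xi)=\delta^{-1}W(\xi/\delta)$ and $w=\chi W_\delta$, where $\chi\ge0$ is a fixed radial cut-off with small support, equal to $1$ near $0$. With $L=\log(1/\delta)\to\infty$ we have

$$\|w\|_{L_2}+\big\||\xi|\nabla w\big\|_{L_2}=O(\sqrt L).\tag{4.2}$$

*The left-hand side of* (4.1). The transformed coefficients differ from those of $a^0$ by $O(|\xi|)$. Also, $W_\delta$ and $\nabla W_\delta$ are uniformly bounded where $\nabla\chi\ne0$. Therefore

$$a(u,w)=a^0(\chi u,W_\delta)+O(\sqrt L)=\int_{\mathbb R}\frac{2\delta t}{(\delta^2+t^2)^2}\,\chi u_1\,dt+O(\sqrt L).$$

On the boundary, $u_1=u_\tau+O(|t||u|)$. The contribution of $u_\tau$ is non-negative. The remainder is at most

$$C\int_{\mathbb R}\frac{\delta}{\delta^2+t^2}\,|\chi u|\,dt=O(\sqrt L).$$

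Indeed, $|\chi u|\in H^{1/2}(\mathbb R)$, and the squared $H^{-1/2}$ norm of the kernel is bounded by $C\int e^{-2\delta|r|}(1+|r|)^{-1}dr=O(L)$. Thus $a(u,w)\ge-C\sqrt L$.

*The right-hand side of* (4.1). The volume term is $O(\sqrt L)$ by (4.2). Replacing $\tau$, $\nu$, $d\Gamma$ by $e_1$, $-e_2$, $dt$ costs $O(1)$, because $|tW_\delta|\le C$. The boundary terms become

$$\int\chi p\,\frac{m_2t+m_3\delta}{\delta^2+t^2}\,dt-m_1\int\chi g\,\frac{|t|}{\delta^2+t^2}\,dt .$$

The term with $m_3$ is $O(1)$. In the term with $m_2$ the kernel is odd, so $p$ may be replaced by $p-p(0)$. By continuity this term is $o(L)$. The last integral is at least $2g_0L-C$.

Altogether, $-C\sqrt L\le-2m_1g_0L+o(L)$, which is false for large $L$. □

**Theorem 4.3.** *Let Assumptions* 2.1 *and* 3.1 *hold. Suppose that, apart from finitely many points, $\Gamma_c$ is a finite union of strictly convex arcs, bending to either side. For any Lipschitz $\mathbb A$ and $\mu$, the following statements are equivalent.*

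(i) *The solution is unique for all regular data with a safe load and with $p>0$ everywhere on $\Gamma_c$.*

(ii) *For every continuous unit tangent field $\lambda$ on $\Gamma_c$ there is $y\in\mathcal K\setminus\{0\}$ with $y\cdot\lambda\ge0$.*

*If $\Gamma_c$ is a single closed curve, they hold if and only if the closed region it encloses is star-shaped.*

P r o o f. If (ii) fails, a pattern with $E=\emptyset$ is not realized. Lemmas 3.2 and 2.4 show that (i) fails.

If (i) fails, Lemma 2.2 gives a critical solution $u$, with $z$ as in (C1). By Lemma 2.5, $\Gamma_c\setminus G(z)$ is finite. The sign of $u_\tau$ is locally constant on $G(z)$ by Lemma 2.3. It does not change at the remaining points by Lemma 4.2. Hence $\lambda_u$ agrees a.e. with a continuous unit tangent field, and (C2) says that (ii) fails for this field.

For a closed curve, (ii) means that $y_\tau\ge0$ for some $y\ne0$. This $y$ is not a translation, by (R2) and $\oint\tau\,ds=0$. So (ii) holds exactly when $(x-q)\cdot n$ does not change sign for some $q$. This is the usual characterization of star-shapedness with respect to $q$. □

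R e m a r k 4.4. Consider an analytic closed curve which is star-shaped but not convex. For regular data with a positive pressure, every safe load gives a unique solution. By Theorem 3.3, uniqueness is lost once the pressure may vanish at finitely many points.

## 5. Three-dimensional bodies

Throughout this section $d=3$.

### 5.1. A separation criterion

**Lemma 5.1.** *Let $\Sigma\subset\Gamma_c$ be a non-empty open piece of class $C^2$ containing no straight segment. If $y,z\in\mathcal K$ and $(y\times z)\cdot\nu=0$ on $\Sigma$, then $y$ and $z$ are linearly dependent.*

P r o o f. Suppose that $e=(y\times z)(x)\ne0$ at some $x\in\Sigma$. By (2.2), both $y$ and $z$ are orthogonal to $e$ along the line $x+\mathbb Re$. The integral curve of $y\times z$ through $x$ therefore lies on this line. It also stays in $\Sigma$ for a short time, since $y\times z$ is tangent to $\Sigma$. This is excluded, so $y\times z=0$ on $\Sigma$.

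We may assume that $z\neq0$ and, after shrinking $\Sigma$, that $z$ has no zero there. Then $y=\rho z$ on $\Sigma$, and (2.2) gives

$$(\rho(x)-\rho(x'))\,z(x)\cdot(x-x')=0\qquad(x,x'\in\Sigma).$$

Fix $x$. Since $\Sigma$ is not contained in a plane, $y-\rho(x)z$ vanishes on a non-empty open part of $\Sigma$. Hence it is the zero element of $\mathcal K$. □

**Theorem 5.2.** *Let Assumption* 2.1 *hold.*

(i) *If $\Gamma_c$ is connected and each of its points has a strictly convex neighbourhood in $\Gamma_c$, then* (U) *holds.*

(ii) *Let $\Gamma_c$ be the interior of a compact $C^2$ surface with a possibly empty $C^2$ boundary. Suppose that some non-empty open part of it contains no straight segment. Then* (U) *holds if and only if $G(z)$ is connected for every $z\in\mathcal K\setminus\{0\}$.*

Every closed $C^2$ surface has a point of positive Gaussian curvature, so it satisfies the hypotheses of (ii).

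P r o o f. (i) By Lemma 2.5, $\Gamma_c\setminus G(z)$ is countable for each $z\ne0$. A countable set does not disconnect a connected surface. Lemmas 2.2 and 2.3 give (U).

(ii) Sufficiency follows from the same two lemmas. Conversely, let $G(z)$ be disconnected, and let $\omega:G(z)\to\{-1,1\}$ be locally constant but not constant. Extend $\omega z_t$ by zero to $\Gamma_c$. Any path joining points with different values of $\omega$ passes through a zero of $z_t$. So $\omega z_t$ is Lipschitz for the intrinsic distance on each component. By the assumed regularity and compactness, it is Lipschitz for the Euclidean distance. Let $v$ be a Lipschitz extension to $\mathbb R^3$.

Clearly (C1) holds. If $y\in\mathcal K$ and $y_t=\rho v_t$ with $\rho\ge0$, then Lemma 5.1 gives $y=cz$. Thus $c=\rho\omega$ a.e. on $G(z)$, which forces $c=0$. Hence $v$ is critical. □

### 5.2. Generic surfaces

**Theorem 5.3.** *Let $M$ be a smooth closed connected orientable surface. There is a residual set of embeddings $M\to\mathbb R^3$, in the $C^\infty$ topology, such that* (U) *holds whenever $\Gamma_c$ is a connected open subset of the embedded surface.*

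P r o o f. Call a point $x$ of a smooth surface *exceptional* if one of the following occurs.

(E1) The second fundamental form $\mathrm{II}$ vanishes at $x$.

(E2) Some straight line has contact of infinite order with the surface at $x$.

(E3) There are $z\in\mathcal K$ with $z(x)\ne0$ and a smooth regular curve in the surface through $x$, along which $z_t$ vanishes to infinite order at $x$.

Suppose first that there is no exceptional point, and let $z\in\mathcal K\setminus\{0\}$. The zeros of $z$ lie on a line. By (E2), only countably many lie on the surface.

At any other zero $x$ of $z_t$ we have $z=\alpha\nu$ with $\alpha\ne0$. Since $\nabla z$ is skew-symmetric,

$$e\cdot\partial_ez_t=-\alpha\,e\cdot\partial_e\nu$$

for each tangent vector $e$ at $x$. As $\mathrm{II}\ne0$, this is non-zero for some $e$. Near $x$, the zeros of $z_t$ then lie on the regular curve $\{e\cdot z_t=0\}$. They cannot accumulate at $x$, since that would give (E3). Thus $z_t$ has countably many zeros, and (U) follows as in Theorem 5.2(i).

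It remains to show that generic surfaces have no exceptional point. After a permutation of coordinates, the surface is locally a graph $x_3=f(x_1,x_2)$. We claim that each of (E1)–(E3) confines the 8-jet of $f$ to a semialgebraic set of codimension at least 3 in $J^8=J^8(\mathbb R^2,\mathbb R)$.

Condition (E1) annihilates three second derivatives. Condition (E2) annihilates the seven derivatives of orders $2,\dots,8$ in some direction, and the direction is one free parameter.

In case (E3), after interchanging $x_1$ and $x_2$ if necessary, the curve projects to $x_2=\varphi(x_1)$. Since $z(x)$ is a non-zero normal vector, we may normalize $z_3(x)=1$. This leaves five parameters for $z$. Put $\tilde f(t,r)=f(t,\varphi(t)+r)$. On $r=0$, to infinite order at the base point,

$$\partial_t\tilde f=-\frac{z_1+\varphi'z_2}{z_3},\qquad \partial_r\tilde f=-\frac{z_2}{z_3},$$

where $z$ is evaluated at $(t,\varphi(t),\tilde f(t,0))$. These equations determine recursively the 16 derivatives

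$$\partial_t^k\tilde f,\qquad\partial_t^{k-1}\partial_r\tilde f\qquad(1\le k\le8)$$

as rational functions of $x$, $z$ and $\varphi',\dots,\varphi^{(8)}$. The 8-jet of $f$ depends polynomially on those of $\tilde f$ and $\varphi$. It therefore lies in a semialgebraic set of dimension at most

$$\dim J^8-16+5+8=\dim J^8-3.$$

This proves the claim.

Each of these sets is a finite union of submanifolds of codimension at least 3. The same holds for its preimage among the jets of immersions, because passing to the jet of the graph function is a submersion. By Thom's theorem [5, Chapt. II, Theorem 4.9], the maps whose 8-jet extensions are transverse to finitely many given submanifolds form a residual set. Since $\dim M=2$, transversality here means avoidance. □

**Example 5.4.** Let $\Gamma_c$ be a smooth closed connected surface of revolution about the $x_3$-axis, and suppose that the height is not monotone along its meridian. Examples are the round torus and the boundary of the star-shaped biconcave disc

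$$(|x|^2+1)^2-4(x_1^2+x_2^2)<2 .$$

Let $v$ be a smooth extension of $(e_3\times x)\times\nu$. On $\Gamma_c$, both $v$ and $(e_3)_t$ are tangent to the meridians. The length $|v|$ is the distance from the axis, and $|(e_3)_t|\le C|v|$. So (C1) holds with $z=e_3/C$.

If $y_t=\rho v_t$ with $\rho\geq0$, then $y=ce_3$ by Lemma 5.1. Since $e_3\cdot v$ takes both signs, $c=0$. Thus $v$ is critical, and Lemma 2.4 gives non-uniqueness with regular data. The pressure vanishes only on the axis, and hence nowhere on the torus.

## 6. Concluding remarks

For a safe load, uniqueness implies strong convergence of every minimizing sequence. To see this, write $v=y+w$ with $y\in\mathcal K$ and $w\perp\mathcal K$. Korn's inequality and the safety of $\ell$ give

$$J(v)\ge c\|w\|_V^2-C\|w\|_V+c\|y\|_V .$$

A minimizing sequence $\{v_i\}$ is therefore bounded, and its weak cluster points are solutions. If the solution $u$ is unique, then $v_i\rightharpoonup u$. Both $\ell$ and $j$ are weakly sequentially continuous, so $a(v_i-u,v_i-u)\to0$. The second Korn inequality and Rellich's theorem yield $v_i\to u$ in $V$.

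In particular, let $V_i$ be finite element spaces with $\operatorname{dist}(u,V_i)\to0$, and let $j_i\to j$ uniformly, as for the smoothing used in [9]. The minimizers of the smoothed functionals on $V_i$ form a minimizing sequence. In all cases of uniqueness established above, they converge strongly without a prox-term, a summability condition or $H^2$-regularity. For the plane boundaries outside the list of Theorem 3.3, on the other hand, the problem is ill-posed for some safe loads.

Three restrictions of our results remain. Theorem 4.3 excludes curves with flats or with infinitely many inflections. Theorem 5.2(ii) excludes surfaces in which every open part contains a segment, such as cylinders. Finally, its necessity part produces loads in $V'$; in three dimensions we have constructed regular counterexamples only for the surfaces of Example 5.4.
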